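# A Short Proof of a Corrected Convergence Bound for Decentralized Federated Learning Over Imperfect Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the convergence upper bound stated by Li, Lv, Ni, Zhao, Hossain, and Poor for decentralized federated learning (D-FL) with packet errors. The bound cannot be proved exactly as printed, because we give a network that meets all of its hypotheses and violates it. The fault lies in the factor $\Phi$ that describes the channels. We repair three terms of that factor and give a short proof of the resulting theorem. It holds under the original assumptions and with the original seven constants, for arbitrary weights, topologies, and numbers of local iterations and aggregations. The proof rests on one inequality for an averaged gradient step and one bias–variance decomposition. Examples show that none of the three printed terms can be restored.

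*Index terms*—Decentralized federated learning, packet errors, convergence analysis.

## I. Introduction

In decentralized federated learning (D-FL), devices alternate between local stochastic gradient descent (SGD) and averaging with their neighbors. Averaging several times per round brings the local models closer together, but it also exposes them to more packet errors. Li *et al.* [1] quantified this trade-off. Their main result, [1, Theorem 1], bounds the mean-square distance to the optimum in terms of seven constants $\zeta_1,\dots,\zeta_7$ and a channel factor $\Phi$. Its derivation passes through six lemmas and five appendices.

Any simplification faces an obstacle: **the theorem is false as printed**. We therefore prove a corrected statement, in which three of the five terms of $\Phi$ are changed and no hypothesis is added.

The simplification comes from one observation. A gradient step is a multiple of the identity, common to all devices, plus a remainder with Lipschitz constant $\eta(L-\mu)/2$. The first part commutes with averaging, so disagreement among the devices enters only through the remainder.

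Our contributions are the following.

- We obtain from this observation a one-step inequality that covers every local iteration. It replaces both the function-value analysis and the auxiliary error-free training step of [1].
- We deduce the one-round inequality [1, (20a)] in full, with one coefficient halved and a wider range of learning rates.
- We treat all local aggregations of a round as one random matrix. The corrected theorem then follows without an entrywise variance recursion.
- We disprove the printed bound, show that each of the three terms has to change, and give cases in which the printed bound follows from ours.

Section II reviews earlier work, and Section III describes the system. Section IV establishes the bound, which Section V compares with the printed one. Section VI concludes. Numbered items of [1] refer to its arXiv version.

*Notation:* $(\cdot)^\dagger$ is the transpose and $\circ$ the entrywise product. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. $\mathbf 1_N$ is the all-one row vector, and $\mathbf U=\mathbf 1_N^\dagger\mathbf 1_N/N$. Young's inequality with parameter $\tau>0$ is $(y+z)^2\le(1+\tau)y^2+(1+1/\tau)z^2$.

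## II. Related Work

Most analyses of local SGD track the averaged model and bound inner products by differences of function values [3]–[6]. This charges the disagreement among devices a coefficient of order $\eta L$ per step. It is the route of [1], and a bound with the same structure was later derived for routed D-FL [7]. We know of no other proof of [1, Theorem 1] and of no earlier correction.

Other studies use contractions, which give shorter arguments [8], [9]. Let $r$ be the error of the averaged model and $V$ the mean-square disagreement. Then [9, Lemma 1] bounds the next error by $(1-\mu\eta)r+\eta L\sqrt V$. Squaring this while keeping a contraction costs at least $\eta L^2V/(2\mu)$, which is too much for the constants of [1]. Our Lemma 1 is equally brief and costs only $\eta(L-\mu)V/2$. Its ingredient, centering the gradient at slope $(L+\mu)/2$, is classical for a single function [10], [11]. We apply it at each device before averaging.

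Second moments of random mixing matrices are a standard tool for consensus with packet drops [12], [13] and have been used for D-FL [14]. We use them in the same way. From [1] we keep the constants, the way the aggregation error is split, and the elementary drift estimate, which we prove again. The only external result we invoke is the textbook inequality (16).

## III. System Model and Assumptions

The system is that of [1].

### A. D-FL Model

Device $n\in\{1,\dots,N\}$ has a loss $F_n:\mathbb R^M\to\mathbb R$ and a weight $p_n>0$, with $\sum_np_n=1$. Let $\mathbf p=[p_1,\dots,p_N]$, $\mathbf P=\mathrm{diag}(\mathbf p)$, and $p_{\max}=\max_np_n$. The minimizer of $\sum_np_nF_n$ is $\boldsymbol\omega^*$.

*1) Local model training:* In round $t$, each device takes $I$ steps with stochastic gradients $\mathbf g^t_{n,i}$:

$$\boldsymbol\omega^t_{n,i+1}=\boldsymbol\omega^t_{n,i}-\eta\,\mathbf g^t_{n,i},\qquad i=0,\dots,I-1.\tag{1}$$

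*2) Local model aggregation:* Device $n$ sets $\mathbf w^t_{n,0}=Np_n\boldsymbol\omega^t_{n,I}$ and computes

$$\mathbf w^t_{n,j}=\sum_m c^t_{n,m}\,\mathbf e^t_{n,m,j}\circ\mathbf w^t_{m,j-1},\qquad j=1,\dots,J.\tag{2}$$

The next round starts from $\boldsymbol\omega^{t+1}_{n,0}=\mathbf w^t_{n,J}$. The vectors $\mathbf w^t_{n,j}$ form the rows of $\mathbf W^t_j\in\mathbb R^{N\times M}$. Round $0$ consists only of the aggregation of given initial models $\boldsymbol\omega^0_{n,I}$. This is just an indexing convention, since the one-round bound can be iterated from any round.

### B. Communication Model

The mask $\mathbf e^t_{n,m,j}\in\{0,1\}^M$ marks the entries that device $n$ receives from device $m$. Each entry equals $1$ with probability $T^t_{n,m}$, which is one minus the packet error rate (PER), and $T^t_{n,n}=1$. Masks are independent across directed links and aggregations, and independent of the past. Entries of one mask may be dependent, as they are within a packet. The graph and the PERs may change between rounds. We omit the superscript $t$ when the round is clear.

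Let $\mathbf C_0$ be the identity minus $\alpha$ times the graph Laplacian, where $\alpha$ minimizes $\|\mathbf C_0-\mathbf U\|$ [2]. Write $\mathbf C=[c_{n,m}]$, $\mathbf T=[T_{n,m}]$, and $\mathbf B=\mathbf C\circ\mathbf T$. The channel-unaware design takes $\mathbf C=\mathbf C_0$. The channel-aware design chooses $\mathbf C$ so that $\mathbf B=\mathbf C_0$. In both designs, the error-free aggregates $\mathbf x_{n,J}$ are the rows of $\mathbf C_0^J\mathbf W_0$.

Fix one of the $M$ coordinates, and let $\mathbf E_j\in\{0,1\}^{N\times N}$ collect its masks in aggregation $j$. By (2), the corresponding column of $\mathbf W_0$ is multiplied by

$$(\mathbf C\circ\mathbf E_J)\cdots(\mathbf C\circ\mathbf E_1)=\mathbf B^J+\mathbf Z.\tag{3}$$

This defines $\mathbf Z$. Its law is the same for every coordinate, and $\mathbb E\mathbf Z=\mathbf 0$ by independence.

## IV. Convergence Analysis of D-FL Under Imperfect Channels

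**Assumption 1.**

1. Each $F_n$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
2. Given the past, the gradients $\mathbf g^t_{n,i}$ are independent across devices. They have mean $\nabla F_n(\boldsymbol\omega^t_{n,i})$, variance at most $\sigma_n^2$, and second moment at most $G^2$.
3. The learning rate satisfies $0<\eta\le2/(L+\mu)$.

These are the conditions of [1], except that [1, Appendix H] requires $\eta<1/(2L)$. The bound $G$ is imposed only along the iterates. We write $\sigma^2=\sum_np_n^2\sigma_n^2$.

**Definition 1.** For a family $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$ of vectors, let

$$\bar{\mathbf u}=\sum_np_n\mathbf u_n,\qquad\|\mathbf u\|_{\mathbf p}^2=\sum_np_n\|\mathbf u_n\|^2,\qquad V(\mathbf u)=\|\mathbf u-\bar{\mathbf u}\|_{\mathbf p}^2,$$

where a single vector is identified with a constant family. The error of the averaged model is $\Delta^t_i=\|\bar{\boldsymbol\omega}^t_i-\boldsymbol\omega^*\|^2$. The aggregation bias of device $n$ is $\boldsymbol\varpi^t_n=\bar{\boldsymbol\omega}^t_I-\mathbf w^t_{n,J}$.

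Note that $\sqrt V$ is a seminorm and that, for every vector $\mathbf z$,

$$\|\mathbf u-\mathbf z\|_{\mathbf p}^2=\|\bar{\mathbf u}-\mathbf z\|^2+V(\mathbf u).\tag{4}$$

Set $a=1-\eta(L+\mu)/2\ge0$, $b=\eta(L-\mu)/2$, and $q=1-\mu\eta/2$. The next lemma is the only place where smoothness and convexity are used.

**Lemma 1.** *For any family $\mathbf u$, with $r=\|\bar{\mathbf u}-\boldsymbol\omega^*\|$ and $v=V(\mathbf u)$,*

$$S(\mathbf u):=\Big\|\sum_np_n\big(\mathbf u_n-\eta\nabla F_n(\mathbf u_n)\big)-\boldsymbol\omega^*\Big\|\le ar+b\sqrt{r^2+v}\le\sqrt{qr^2+bv}.\tag{5}$$

*The second inequality holds for all $r,v\ge0$.*

*Proof.* See Appendix A. ∎

Let $K=2\eta L^2+L+\mu$ and $\tau_\eta=\eta L/\mu$. Let $\tau_\epsilon>0$ be arbitrary; in [1] it is set to the average PER. Define

$$\begin{aligned}
\zeta_1&=(1+\tau_\epsilon)q^I,&\zeta_2&=\eta K\sum_{i=1}^{I-1}q^{I-1-i}\big[(1+\eta)^{i+2}-(1+\eta)\big],\\
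\zeta_3&=(1+\tau_\epsilon^{-1})(1+\tau_\eta)q^{I-1},\quad&\zeta_4&=\eta K\sum_{i=1}^{I-1}q^{I-1-i}(1+\eta)^{i+2},\\
\zeta_5&=\zeta_3\eta^2L^2/\tau_\eta,&\zeta_6&=\eta\tau_\epsilon q^{I-1}+\eta\sum_{i=0}^{I-1}q^i,\\
\zeta_7&=(1+\tau_\epsilon)q^{I-1}\eta K.
\end{aligned}\tag{6}$$

These are exactly the constants of [1, Lemma 1]. The closed forms printed there result from summing the geometric series, using $1+\eta-q=\eta(1+\mu/2)$ and $1-q=\mu\eta/2$.

Let $\mathbb E_{t-1}$ denote expectation given everything up to the end of local training in round $t-1$.

**Lemma 2.** *Let $\mathbf w$, $\mathbf x$, and $\boldsymbol\varpi$ be the families $(\mathbf w^{t-1}_{n,J})$, $(\mathbf x^{t-1}_{n,J})$, and $(\boldsymbol\varpi^{t-1}_n)$. Then*

$$\mathbb E_{t-1}\Delta^t_I\le\zeta_1\Delta^{t-1}_I+\zeta_2G^2+\zeta_6\eta\sigma^2+\mathbb E_{t-1}H,\tag{7}$$

*where*

$$H=\zeta_3\|\bar{\boldsymbol\varpi}\|^2+\tfrac12\zeta_4V(\boldsymbol\varpi)+\zeta_5\|\mathbf w-\mathbf x\|_{\mathbf p}^2+\zeta_7\|\bar{\boldsymbol\omega}^{t-1}_I-\mathbf x\|_{\mathbf p}^2.$$

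*Proof.* See Appendix B. ∎

This is [1, (20a)] with $\zeta_4$ halved. To separate the channels from the models, we use three matrices from [1],

$$\mathbf M_1=\mathbf U-\mathbf B^J,\qquad\mathbf M_3=\mathbf C_0^J-\mathbf B^J,\qquad\mathbf M_4=\mathbf U-\mathbf C_0^J.$$

In place of the matrix $\mathbf M_2$ of [1], we use the second moment

$$\boldsymbol\Sigma=\mathbb E\big(\mathbf Z^\dagger\mathbf Q\mathbf Z\big),\qquad\mathbf Q=\zeta_3\mathbf p^\dagger\mathbf p+\tfrac12\zeta_4(\mathbf P-\mathbf p^\dagger\mathbf p)+\zeta_5\mathbf P.\tag{8}$$

**Theorem 1.** *Under Assumption 1 and either design, every round $t\ge1$ satisfies*

$$\mathbb E_{t-1}\Delta^t_I\le\zeta_1\Delta^{t-1}_I+\zeta_2G^2+\zeta_6\eta\sigma^2+\zeta_5\widehat\Phi^{t-1}p_{\max}\|\mathbf W^{t-1}_0\|_F^2.\tag{9}$$

*Over $t$ rounds,*

$$\mathbb E\Delta^t_I\le\zeta_1^t\Delta^0_I+\sum_{s=1}^t\zeta_1^{t-s}\Big(\zeta_2G^2+\zeta_6\eta\sigma^2+\zeta_5\widehat\Phi^{s-1}p_{\max}\,\mathbb E\|\mathbf W^{s-1}_0\|_F^2\Big).\tag{10}$$

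*Here $\widehat\Phi^t$ is the value in round $t$ of*

$$\widehat\Phi=\frac{\zeta_3\|\mathbf p\mathbf M_1\|^2}{\zeta_5p_{\max}}+\|\mathbf M_3\|^2+\frac{\zeta_7}{\zeta_5}\|\mathbf M_4\|^2+\frac{\zeta_4}{2\zeta_5}\|\mathbf M_1\|^2+\frac{\|\boldsymbol\Sigma\|}{\zeta_5p_{\max}}.\tag{11}$$

*Proof.* The quantity $H$ is a sum over the $M$ coordinates. Fix one, and let $\mathbf y$ be its column in $\mathbf W^{t-1}_0$. Every row of $\mathbf U\mathbf W^{t-1}_0$ equals $\bar{\boldsymbol\omega}^{t-1}_I$. Hence, by (3), this coordinate of the families $\boldsymbol\varpi$, $\mathbf w-\mathbf x$, and $\bar{\boldsymbol\omega}^{t-1}_I-\mathbf x$ is, respectively,

$$(\mathbf M_1-\mathbf Z)\mathbf y,\qquad(\mathbf Z-\mathbf M_3)\mathbf y,\qquad\mathbf M_4\mathbf y.$$

In one coordinate, $\|\bar{\mathbf u}\|^2$, $V(\mathbf u)$, and $\|\mathbf u\|_{\mathbf p}^2$ are the quadratic forms of $\mathbf p^\dagger\mathbf p$, $\mathbf P-\mathbf p^\dagger\mathbf p$, and $\mathbf P$. The eigenvalues of the last two matrices are at most $p_{\max}$. Terms linear in $\mathbf Z$ have mean zero, so the coordinate contributes to $\mathbb E_{t-1}H$ at most

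$$\zeta_3(\mathbf p\mathbf M_1\mathbf y)^2+p_{\max}\Big(\tfrac12\zeta_4\|\mathbf M_1\mathbf y\|^2+\zeta_5\|\mathbf M_3\mathbf y\|^2+\zeta_7\|\mathbf M_4\mathbf y\|^2\Big)+\mathbf y^\dagger\boldsymbol\Sigma\mathbf y\le\zeta_5\widehat\Phi p_{\max}\|\mathbf y\|^2.$$

Summing over the coordinates and applying (7) gives (9). Taking expectations and iterating gives (10). ∎

The asymptotic bound, which corresponds to [1, Theorem 2], is immediate.

**Theorem 2.** *If, in addition, $\zeta_1<1$ and $\mathbb E\|\mathbf W^t_0\|_F^2\le\lambda_{\max}$ for all $t$, then*

$$\limsup_{t\to\infty}\mathbb E\Delta^t_I\le\frac{\zeta_2G^2+\zeta_6\eta\sigma^2+\zeta_5p_{\max}\lambda_{\max}\sup_t\widehat\Phi^t}{1-\zeta_1}.\tag{12}$$

*Proof.* Sum the geometric series in (10). ∎

Like $\Phi$, the factor $\widehat\Phi$ does not involve the models and can be computed exactly. The entries of $\mathbf C\circ\mathbf E_j$ are independent, with variances $\mathbf A_2=\mathbf C\circ\mathbf C\circ\mathbf T\circ(\mathbf 1_N^\dagger\mathbf 1_N-\mathbf T)$. Averaging over one factor of (3) at a time gives $\boldsymbol\Sigma=\mathbf Q_J-(\mathbf B^J)^\dagger\mathbf Q\mathbf B^J$, where $\mathbf Q_0=\mathbf Q$ and

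$$\mathbf Q_{j+1}=\mathbf B^\dagger\mathbf Q_j\mathbf B+\mathrm{diag}\Big(\sum_n[\mathbf Q_j]_{n,n}[\mathbf A_2]_{n,m}\Big)_{m=1}^N.\tag{13}$$

The proof above does not use this formula.

## V. Comparison With the Printed Bound

In [1], the bounds (9), (10), and (12) are stated with $\widehat\Phi$ replaced by

$$\begin{aligned}\Phi={}&\frac{\zeta_3p_{\max}}{\zeta_5}\|\mathbf 1_N\mathbf M_1\|^2+\|\mathbf M_3\|^2+\frac{\zeta_7}{\zeta_5}\|\mathbf M_4\|^2+\frac{\zeta_4}{\zeta_5}(1-\sqrt{p_{\max}})^2\|\mathbf M_1\|^2\\&+\Big(\frac{\zeta_3p_{\max}+\zeta_4(1-p_{\max})}{\zeta_5}+1\Big)\|\mathbf M_2\|,\end{aligned}\tag{14}$$

where

$$\mathbf M_2=\sum_{k=1}^J\mathbf A_1^{k-1}\mathbf A_2\,(\mathbf B^{J-k}\circ\mathbf B^{J-k}),\qquad\mathbf A_1=\mathbf C\circ\mathbf C\circ\mathbf T.\tag{15}$$

We read the printed statement with three conventions.

- The norm of $\mathbf W_0$ is the Frobenius norm, since the proof in [1] equates the squared norm of an $N\times M$ matrix with the sum of its squared row norms. Our counterexamples have $M=1$, where the two norms agree.
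- The random quantities $\|\mathbf W^{s-1}_0\|^2$ in the accumulated bound are taken in expectation. That bound also has one more nonnegative term in its geometric sum than (10).
- The exponent in (15) is the one produced by the recursion in [1, Appendix C]. The printed exponent $J-k-1$ calls for $\mathbf B^{-1}$, which need not exist. Our counterexamples do not depend on this choice.

The first, fourth, and fifth terms of (11) and (14) differ. Each difference traces to an invalid step in [1].

1. The first term relies on $\|\mathbf p\mathbf M_1\|\le p_{\max}\|\mathbf 1_N\mathbf M_1\|$, used in [1, (26a)]. This can fail for unequal weights.
2. The factor $(1-\sqrt{p_{\max}})^2$ relies on $\|\mathbf X\|^2-\|\mathbf Y\|^2\le\|\mathbf X-\mathbf Y\|^2$, used in [1, Appendix A].
3. The fifth term treats the aggregated models of different devices as uncorrelated. It also relies on $(\mathbf X\mathbf Y)\circ(\mathbf X\mathbf Y)=(\mathbf X\circ\mathbf X)(\mathbf Y\circ\mathbf Y)$, used in [1, Appendix C].

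In some cases the printed bound survives and follows from ours.

**Corollary 1.** *Let the weights be equal, and let $N\ge12$ or $I=1$. Suppose that the channels are error-free, or that $J=1$ and all columns of $\mathbf A_2$ have the same sum. Then $\widehat\Phi\le\Phi$.*

*Proof.* The first terms agree. For the fourth, either $\frac12\le(1-N^{-1/2})^2$ or $\zeta_4=0$. Error-free channels give $\boldsymbol\Sigma=\mathbf 0$. If $J=1$ and the column sums equal $c$, then $c\le\|\mathbf A_2\|=\|\mathbf M_2\|$, and (13) gives $\|\boldsymbol\Sigma\|=c\,p_{\max}\big(\zeta_3p_{\max}+\frac12\zeta_4(1-p_{\max})+\zeta_5\big)$. ∎

In general, the printed bound fails.

**Proposition 1.** *There is a static, equally weighted network that satisfies every hypothesis of [1, Theorems 1 and 2], with $\tau_\epsilon$ equal to the PER of every link, and violates the one-round, accumulated, and asymptotic bounds stated there.*

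*Proof.* See Appendix C. ∎

**Proposition 2.** *Theorem 1 becomes false if any one of the first, fourth, and fifth terms of (11) is replaced by its counterpart in (14).*

*Proof.* See Appendix C for the fifth term and Appendix D for the other two. ∎

The two examples in Appendix D have error-free channels. They treat $\tau_\epsilon$ as a free positive parameter, as do Theorem 1 and [1, Appendix H].

## VI. Conclusion

This paper has derived a convergence upper bound for D-FL with packet errors from one inequality for an averaged gradient step and one bias–variance decomposition. The bound keeps the assumptions and constants of [1], and changes the channel factor only in terms that cannot be kept. The rule in [1, Section V] for choosing the number of local aggregations minimizes $\Phi$ and has not been re-examined here. Formula (13) allows $\widehat\Phi$ to be evaluated for each candidate $J$ instead.

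## Appendix

### A. Proof of Lemma 1

Let $\mathbf d_n=\mathbf u_n-\boldsymbol\omega^*$ and $\mathbf h_n=\nabla F_n(\mathbf u_n)-\nabla F_n(\boldsymbol\omega^*)$. Since $F_n$ is $L$-smooth and $\mu$-strongly convex, [10, Theorem 2.1.12] gives

$$(L+\mu)\langle\mathbf h_n,\mathbf d_n\rangle\ge\|\mathbf h_n\|^2+\mu L\|\mathbf d_n\|^2.\tag{16}$$

Completing the square turns this into $\|\mathbf h_n-\frac{L+\mu}2\mathbf d_n\|\le\frac{L-\mu}2\|\mathbf d_n\|$. As $\sum_np_n\nabla F_n(\boldsymbol\omega^*)=\mathbf 0$,

$$S(\mathbf u)=\Big\|a\bar{\mathbf d}-\eta\sum_np_n\big(\mathbf h_n-\tfrac{L+\mu}2\mathbf d_n\big)\Big\|\le ar+b\|\mathbf d\|_{\mathbf p}=ar+b\sqrt{r^2+v},$$

where the last step is (4). By the Cauchy–Schwarz inequality and $0\le a+b=1-\mu\eta\le q\le1$,

$$\big(ar+b\sqrt{r^2+v}\big)^2\le(a+b)\big(ar^2+b(r^2+v)\big)\le qr^2+bv.\qquad∎$$

### B. Proof of Lemma 2

Write $\mathbb E=\mathbb E_{t-1}$, $\Delta=\Delta^{t-1}_I$, and $\boldsymbol\omega_i=(\boldsymbol\omega^t_{n,i})_n$, so that $\boldsymbol\omega_0=\mathbf w$. The gradient noises are centered and independent given the past, so $\mathbb E\Delta^t_{i+1}\le\mathbb ES(\boldsymbol\omega_i)^2+\eta^2\sigma^2$. Applying (5) for $i=1,\dots,I-1$ yields

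$$\mathbb E\Delta^t_I\le q^{I-1}\mathbb ES(\mathbf w)^2+b\sum_{i=1}^{I-1}q^{I-1-i}\,\mathbb EV(\boldsymbol\omega_i)+\eta^2\sigma^2\sum_{i=0}^{I-1}q^i.\tag{17}$$

The last term is at most $\zeta_6\eta\sigma^2$.

For the middle term, (1) and Young's inequality with parameter $\eta$ give $\mathbb EV(\boldsymbol\omega_{i+1})\le(1+\eta)\big(\mathbb EV(\boldsymbol\omega_i)+\eta G^2\big)$. Since $V(\mathbf w)=V(\boldsymbol\varpi)$,

$$\mathbb EV(\boldsymbol\omega_i)\le(1+\eta)^i\,\mathbb EV(\boldsymbol\varpi)+\big[(1+\eta)^{i+1}-(1+\eta)\big]G^2.$$

As $b\le\eta K/2$, termwise comparison with (6) bounds the middle term by $\frac12\zeta_4\mathbb EV(\boldsymbol\varpi)+\zeta_2G^2$.

For the first term, note that

$$\|\bar{\mathbf w}-\boldsymbol\omega^*\|\le\sqrt\Delta+\|\bar{\boldsymbol\varpi}\|,\qquad\sqrt{V(\mathbf w)}\le\sqrt{V(\mathbf x)}+\|\mathbf w-\mathbf x\|_{\mathbf p}.$$

The middle expression in (5) is nondecreasing in $r$ and in $\sqrt v$, with Lipschitz constants $a+b\le1$ and $b\le\eta L$, respectively. Therefore

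$$S(\mathbf w)\le\sqrt{q\Delta+bV(\mathbf x)}+\big(\|\bar{\boldsymbol\varpi}\|+\eta L\|\mathbf w-\mathbf x\|_{\mathbf p}\big).$$

Square this using Young's inequality with parameter $\tau_\epsilon$, and then with parameter $\tau_\eta$ inside the parentheses. By (6),

$$q^{I-1}S(\mathbf w)^2\le\zeta_1\Delta+\zeta_7V(\mathbf x)+\zeta_3\|\bar{\boldsymbol\varpi}\|^2+\zeta_5\|\mathbf w-\mathbf x\|_{\mathbf p}^2.$$

Finally, $V(\mathbf x)\le\|\bar{\boldsymbol\omega}^{t-1}_I-\mathbf x\|_{\mathbf p}^2$ by (4). Substituting the three bounds into (17) gives (7). ∎

### C. Proof of Proposition 1

Let $N=10^6$, $h=N^{-1/2}=10^{-3}$, and $\delta=h/8$. Take the complete graph with equal weights, PER $\epsilon=\delta/(1+\delta)$ on every link, and the channel-aware design. Then $c_{n,n}=1/N$, $c_{n,m}=(1+\delta)/N$ for $n\ne m$, and $\mathbf B=\mathbf C_0=\mathbf U$.

Let $M=1$, $I=1$, $J=4$, $\eta=1$, and $F_n(\omega)=\frac h2(\omega-1)^2$, with exact gradients. Start all models at $\omega^*=1$, so that $\Delta^0_I=0$.

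*1) The hypotheses hold.* We have $L=\mu=h$, $\sigma=0$, and $\eta<1/(2L)$. With $\tau_\epsilon=\epsilon$,

$$\zeta_1\le1-\tfrac{3h}8,\qquad\zeta_2=\zeta_4=0,\qquad\zeta_3=2(2+1/\delta),\qquad\zeta_5=\zeta_3/N.$$

The additional condition in [1, Theorem 2] holds because $\zeta_2=0$ and $\zeta_1<1$.

Aggregation keeps the models nonnegative and multiplies their maximum by at most $(1+\delta)^4\le(1-h/2)^{-1}$. Training maps $\omega$ to $(1-h)\omega+h$. Since $2(1-h)/(1-h/2)+h\le2$, the trained models always lie in $[0,2]$. Hence $G=1$ is admissible, and $\|\mathbf W^t_0\|^2\le4N$ for all $t$.

*2) The printed bounds.* Here $\mathbf M_1=\mathbf M_3=\mathbf M_4=\mathbf 0$. Also, $\|\mathbf A_1\|\le2/N$, $\|\mathbf A_2\|\le\delta/N$, and $\|\mathbf B^j\circ\mathbf B^j\|=1/N$ for $j\ge1$. Thus

$$\|\mathbf M_2\|\le\frac\delta N\Big(\frac1N+\frac2{N^2}+\frac4{N^2}+\frac8{N^3}\Big)\le\frac{2\delta}{N^2}.$$

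For $k=3,4$ we used only that the last factor in (15) has norm at most $1$. The estimate therefore also covers the printed exponent, with its undefined term omitted or read with a pseudoinverse. It follows that

$$\zeta_5\Phi p_{\max}\|\mathbf W^t_0\|^2\le\frac{2\zeta_3}N\cdot\frac{2\delta}{N^2}\cdot4=\frac{32(1+2\delta)}{N^3}\le\frac{33}{N^3}.$$

So the printed one-round bound asserts $\mathbb E\Delta^1_I\le33N^{-3}$. The printed accumulated and asymptotic bounds are at most $33N^{-3}/(1-\zeta_1)\le88{,}000\,N^{-3}$.

*3) The actual error.* Every model has mean $1$ at all times, and hence second moment at least $1$. Given current models $w_1,\dots,w_N$, one aggregation changes their average by a centered amount with variance $(N-1)\delta N^{-4}\sum_mw_m^2$. Each of the four aggregations therefore adds at least $(N-1)\delta/N^3$ to the mean-square error of the average. Consequently,

$$\mathbb E\Delta^{t+1}_I\ge(1-h)^2\Big(\mathbb E\Delta^t_I+\frac{h(N-1)}{2N^3}\Big)\ge(1-2h)\,\mathbb E\Delta^t_I+\frac{498}{N^3}.$$

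This gives $\mathbb E\Delta^1_I\ge498N^{-3}$ and $\liminf_t\mathbb E\Delta^t_I\ge249{,}000\,N^{-3}$, contradicting all three printed bounds. Only the fifth term of (14) is nonzero here, so the example also proves that part of Proposition 2. ∎

### D. Proof of Proposition 2 for the First and Fourth Terms

Both examples use a path of three devices, error-free channels, exact gradients, and $M=J=1$. The optimal $\alpha$ is $1/2$, and

$$\mathbf C=\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

Hence $\mathbf M_2=\mathbf M_3=\boldsymbol\Sigma=\mathbf 0$, $\mathbf 1_3\mathbf M_1=\mathbf 0$, and $\|\mathbf M_1\|=\|\mathbf M_4\|=1/2$.

*1) The first term.* Let $\mathbf p=[\frac14,\frac12,\frac14]$, $I=1$, and $F_n(\omega)=\frac12(\omega-1)^2$. Start all models at $1$. For $\eta<1/2$, the models before and after each training step stay in $[0,\frac65]\times[0,1]\times[0,\frac65]$, so $G=1$ is admissible.

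Aggregation maps $\mathbf W^0_0=[\frac34,\frac32,\frac34]^\dagger$ to $[\frac98,\frac34,\frac98]^\dagger$, whose weighted mean is $\frac{15}{16}$. Thus $\Delta^0_I=0$ and $\Delta^1_I=(1-\eta)^2/256$. With the printed first term, the right-hand side of (9) is $\frac{27}{64}\zeta_7$. For any fixed $\tau_\epsilon$ this tends to $0$ with $\eta$, so the bound fails for small $\eta$.

*2) The fourth term.* Take equal weights, $I=6$, $\tau_\epsilon=\eta^2$, $F_1(\omega)=\frac12(\omega+1)^2$, and $F_2(\omega)=F_3(\omega)=\frac\eta2(\omega+1)^2$. Then $L=1$, $\mu=\eta$, and $\omega^*=-1$. Start from $\mathbf W^0_0=[-2,-2,4]^\dagger$, so that $\Delta^0_I=1$ and $\|\mathbf W^0_0\|^2=24$. All models stay within distance $5$ of $\omega^*$, so $G=5$ is admissible.

Aggregation gives $[-2,1,1]^\dagger$. Hence, as $\eta\to0$,

$$\Delta^1_I=\Big(\frac{4(1-\eta^2)^6-(1-\eta)^6}3\Big)^2=1+4\eta+O(\eta^2).$$

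Up to $O(\eta^2)$, we have $\zeta_1=1$, $\zeta_2=0$, $\zeta_4=5\eta$, and $\zeta_7=\eta$. With the printed fourth term, the right-hand side of (9) is

$$1+\big(2+10(1-3^{-1/2})^2\big)\eta+O(\eta^2).$$

The coefficient of $\eta$ is less than $3.8$, so the bound fails for small $\eta$. ∎
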